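# The Gap Between Clique Embedding Power and Submodular Width Is at Most Quadratic

Claude

*Autonomous unpublished manuscript*

**Abstract.** The clique embedding power $\mathsf{emb}(\mathcal H)$ of Fan, Koutris and Zhao gives a conditional lower bound on the exponent of a conjunctive query with hypergraph $\mathcal H$. The submodular width $\mathsf{subw}(\mathcal H)$ gives an upper bound. We determine, up to a constant factor, how far apart the two can be: every hypergraph satisfies $\mathsf{emb}(\mathcal H)\ge c\sqrt{\mathsf{subw}(\mathcal H)}$ for an absolute constant $c>0$. The bound is independent of the arity, and expanders show that only the constant can be improved. Hence, under the Boolean Clique Conjecture, every query requires exponent $\Omega(\sqrt{\mathsf{subw}})$ from combinatorial algorithms. We also show that $\mathsf{fhw}\le(2a-1)\,\mathsf{emb}$ for hypergraphs of tree-independence number $a$, which extends the known equality for chordal hypergraphs.

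## 1 Introduction

The submodular width of Marx [18] bounds the cost of a Boolean Conjunctive Query from above: on an input $I$, the $\mathsf{PANDA}$ algorithm [1] takes time $\tilde O(|I|^{\mathsf{subw}(\mathcal H)})$. Fan, Koutris and Zhao [9] supplied a companion quantity for lower bounds. Their *clique embedding power* $\mathsf{emb}(\mathcal H)$ measures how thinly a clique can be spread over $\mathcal H$. Each such embedding is a reduction from $k$-clique that works over every commutative semiring. They proved that $\mathsf{emb}\le\mathsf{subw}$, with equality for cycles and chordal hypergraphs, and they found two small queries where the inequality is strict.

How much of the submodular width is a clique embedding *guaranteed* to certify? For graphs, Bringmann and Gorbachev [4] showed that $\mathsf{emb}=\tilde\Omega(\sqrt{\mathsf{subw}})$, and that some graphs have $\mathsf{emb}=O(\sqrt{\mathsf{subw}})$. Submodular width, however, was designed for relations of unbounded arity. In that setting, Lanzinger [15] recently proved that unbounded submodular width forces unbounded clique embedding power. We ask whether large arity can make the gap any worse than the quadratic gap seen in graphs. It cannot, even by a logarithmic factor.

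**Theorem 1.** *There is an absolute constant $c>0$ such that every hypergraph $\mathcal H$ satisfies*
$$\mathsf{emb}(\mathcal H)\ \ge\ c\sqrt{\mathsf{subw}(\mathcal H)}.$$

The main difficulty is the independence from the arity. In a graph, it suffices to find many connected, pairwise touching sets such that each vertex lies in a constant number of them. In a hypergraph, one hyperedge may meet all of these sets. For example, take $wr$ vertices and let every $r$-subset be a hyperedge. The submodular width is $w$, but any $r$ nonempty sets meet a common hyperedge. Thus an embedding with ratio above $1$ must have depth at least $r$. No function of the submodular width bounds the depth or the clique size that Theorem 1 needs.

Our construction imitates the crosses of a grid. Each clique vertex is mapped to one *row* together with a *column* that touches every row. We obtain columns from concentration of measure. We obtain rows from induced paths and independent sets, because a hyperedge of any size contains at most two vertices of such a set. When rows cannot be found, a large part of $\mathcal H$ has small independence number, and this gives an embedding of a different kind.

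**Our Contributions.** The proof of Theorem 1 and its consequences are organized as follows.

- We show that large submodular width yields one probability measure that is concentrated in every metric obtained by pricing the hyperedges (Section 3).
- We show that in a concentrated metric space, $n$ sets that share the measure equally can be joined by a tree of length $O(n)$ (Section 4).
- We introduce *frames*, which supply the rows, and convert them into clique embeddings (Section 5).
- We extend the chordal theorem of [9] to every tree-independence number $a$, at the cost of a factor $2a-1$ (Section 6).
- We show that a hypergraph of large width has either a frame of constant mass or a good embedding already. This proves Theorem 1 (Section 7).
- Finally, we describe all possible pairs $(\mathsf{emb},\mathsf{subw})$ up to constant factors, and derive a conditional lower bound for every query (Section 8).

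## 2 Background

This section fixes notation and states the duality that we use to produce embeddings.

**Hypergraphs.** A hypergraph $\mathcal H=(V,E)$ is finite and nonempty, and each vertex lies in a hyperedge. Its *clique-graph* $G$ joins two vertices when they share a hyperedge. Adjacency, connectivity, induced paths and independent sets refer to $G$. For $X\subseteq V$, we write $N[X]$ for the closed neighborhood, $N(X)=N[X]\setminus X$, and $\alpha(X)$ for the independence number of $G[X]$. Sets $X,Y$ *touch* if $X\cap N[Y]\ne\emptyset$.

**Notions of Width.** The tree decompositions of $\mathcal H$ are those of $G$. For a set function $h$, the $h$-width of $\mathcal H$ is the minimum over tree decompositions of the largest value of $h$ on a bag. A *polymatroid* is a monotone submodular function $h$ with $h(\emptyset)=0$. It is *edge-dominated* if $h(e)\le1$ for all $e\in E$.

The submodular width is the supremum of the $h$-width over edge-dominated polymatroids. The adaptive width $\mathsf{adw}$ restricts this supremum to modular functions, which are called *fractional independent sets*. The fractional hypertree width $\mathsf{fhw}$ is the $\rho^*$-width, where $\rho^*(X)$ is the largest weight that a fractional independent set gives to $X$. We have $\mathsf{adw}\le\mathsf{subw}\le\mathsf{fhw}$.

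**Clique Embeddings.** An *embedding* $\psi$ of the $k$-clique is a list of nonempty, connected, pairwise touching sets $\psi(1),\dots,\psi(k)$. Its *weak edge depth* and *edge depth* are
$$\mathsf{wed}(\psi)=\max_{e\in E}|\{i:\psi(i)\cap e\ne\emptyset\}|,\qquad \mathsf{ed}(\psi)=\max_{e\in E}\sum_i|\psi(i)\cap e|.$$
The clique embedding power is the supremum of $k/\mathsf{wed}(\psi)$ over all embeddings with $k\ge3$. By [9], the supremum is attained, $1\le\mathsf{emb}\le\mathsf{subw}$, and every embedding satisfies $k/\mathsf{ed}(\psi)\le\mathsf{adw}$. Each of $\mathsf{emb}$ and $\mathsf{subw}$ is the maximum of its values on the connected components.

**Measures and Prices.** A *measure* $\nu$ is a nonnegative weighting of a finite set. We write $\|\nu\|$ for its total mass and $\nu(f)=\sum_v\nu(v)f(v)$. A *pricing* is a measure $\ell$ on $E$. The price of a set $B\subseteq V$ is
$$\ell[B]=\sum_{e:\,e\cap B\ne\emptyset}\ell(e),$$
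and $\ell[v]$ means $\ell[\{v\}]$. Note that $\ell[B]\le\sum_{v\in B}\ell[v]$.

For connected $\mathcal H$, give each edge $uv$ of $G$ the length $\ell[u]+\ell[v]$, and let $d_\ell$ be the shortest-path pseudometric. A function is *$\ell$-Lipschitz* if it is $1$-Lipschitz for $d_\ell$. Equivalently, $|f(u)-f(v)|\le\ell[u]+\ell[v]$ for all adjacent $u,v$.

We use the minimax theorem in the following form.

**Fact 2.** *Let $\mathcal C$ be a nonempty convex set of real functions on a finite set. If each $f\in\mathcal C$ takes some value at most $K$, then there is a probability measure $p$ with $p(f)\le K$ for all $f\in\mathcal C$.*

**Lemma 3.** *Let $\mathcal B$ be a family of nonempty, connected, pairwise touching sets, and let $W,\Lambda>0$. Suppose that for every pricing with $\|\ell\|=W$, some $B\in\mathcal B$ has $\ell[B]\le\Lambda$. Then $\mathsf{emb}(\mathcal H)\ge W/\Lambda$.*

*Proof.* Fact 2 gives a distribution $p$ on $\mathcal B$ whose expected price is at most $\Lambda$ under every such pricing. Putting the whole price on one hyperedge shows that each hyperedge is met with probability at most $\Lambda/W$. List each $B$ exactly $\lfloor np(B)\rfloor$ times. This embeds a clique of size at least $n-|\mathcal B|$ with weak edge depth at most $n\Lambda/W$. Let $n\to\infty$. ∎

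Outside running times, the constants hidden by asymptotic notation are absolute.

## 3 From Submodular Width to Concentration

In this section, we derive the only property of submodular width that the proof needs.

**Theorem 4.** *Let $\mathcal H$ be connected with $w=\mathsf{subw}(\mathcal H)>12$. There is a probability measure $\mu$ on $V$ such that, for every pricing $\ell$ and every $\ell$-Lipschitz $f$, independent samples $u,v\sim\mu$ satisfy*
$$\mathbb E\big[\,|f(u)-f(v)|+\ell[u]+\ell[v]\,\big]\le\frac{384\,\|\ell\|}{w}.$$

Put $s=w/4$. Since $3s+3<w$, we can fix an edge-dominated polymatroid $h$ whose $h$-width exceeds $3s+3$.

### 3.1 The Cost of a Separator

The following cost function is Marx's $b^*$, and the next two lemmas follow his arguments [18]. Let $\pi$ be a linear order of a set $X\subseteq V$. For $v\in X$, let $N_\pi(v)$ be the set of neighbors of $v$ in $X$ that precede $v$. Define
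$$m_\pi(v)=h(N_\pi(v)\cup\{v\})-h(N_\pi(v)),\qquad \mathsf{cost}(X)=\min_\pi m_\pi(X).$$
We set $m_\pi=0$ outside $X$.

**Lemma 5.** *The following hold.*

1. *$m_\pi$ is a fractional independent set.*
2. *$h(X)\le\mathsf{cost}(X)$.*
3. *If $A\subseteq X$, $S\subseteq V$, and $N_\pi(v)\subseteq A\cup S$ for all $v\in A$, then $\mathsf{cost}(S\cup A)\le\mathsf{cost}(S)+m_\pi(A)$. In particular, $\mathsf{cost}$ is subadditive.*

*Proof.* (1) For $v\in e\cap X$, the predecessors of $v$ in $e\cap X$ belong to $N_\pi(v)$. By submodularity, $m_\pi(v)$ is at most the marginal value of $v$ over these predecessors. Summing gives $m_\pi(e)\le h(e\cap X)\le1$.

(2) Similarly, $m_\pi(v)$ is at least the marginal value of $v$ over all its predecessors in $X$.

(3) Order $S$ optimally, and append $A\setminus S$ in the order $\pi$. The earlier neighbors of each appended vertex $v$ include $N_\pi(v)$, so $v$ contributes at most $m_\pi(v)$. Subadditivity is the case $A=X$. ∎

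**Lemma 6.** *There is a probability measure $\mu_0$ on $V$ such that, whenever $\mathsf{cost}(S)\le s$, some component of $G-S$ has $\mu_0$-mass greater than $1/2$.*

*Proof.* Suppose not. We prove the following by induction on $|C|$: if $\mathsf{cost}(X)\le2s+2$ and $C$ is a component of $G-X$, then $G[N[C]]$ has a tree decomposition of $h$-width at most $3s+3$ with a bag containing $N(C)$. The case $X=\emptyset$ contradicts the choice of $h$.

Let $\pi$ be an optimal order of $X$. By assumption, there is a set of cost at most $s$ whose deletion leaves only components of $m_\pi$-mass at most $\|m_\pi\|/2\le s+1$. Add a vertex of $C$ to this set and call the result $S$. Then $\mathsf{cost}(S)\le s+1$. The bag $B=N(C)\cup(S\cap C)$ lies in $X\cup S$, so $h(B)\le3s+3$.

Let $C'$ be a component of $G[C\setminus S]$, and let $D$ be the component of $G-S$ containing it. Put $X'=S\cup(X\cap D)$. Lemma 5(3) gives $\mathsf{cost}(X')\le2s+2$. Moreover, $C'$ is a component of $G-X'$, we have $|C'|<|C|$, and $N(C')\subseteq B$. Apply induction to each $C'$, and attach a bag containing $N(C')$ to $B$. ∎

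### 3.2 Unbalanced Separators

We next prune $\mu_0$, as in well-linked decompositions [5], to control separators that cut off only a small mass.

**Lemma 7.** *There is a probability measure $\mu$ with the following property. For every $S\subseteq V$, two independent samples from $\mu$ fail to lie in a common component of $G-S$ with probability at most $16\,\mathsf{cost}(S)/w$.*

*Proof.* For $\mathsf{cost}(S)\le s$, let $\mathrm{out}(S)$ be the complement in $V$ of the component given by Lemma 6. Among these sets $S$, choose $S_0$ to maximize
$$\mu_0(\mathrm{out}(S))-\mathsf{cost}(S)/s.$$
The maximum is nonnegative, as $S=\emptyset$ shows. Hence $\mathsf{cost}(S_0)<s/2$. Let $\mu$ be $\mu_0$ conditioned on $V\setminus\mathrm{out}(S_0)$.

If $\mathsf{cost}(S)>s/2$, the claim is trivial. Otherwise $\mathsf{cost}(S\cup S_0)\le s$, and $\mathrm{out}(S\cup S_0)\supseteq\mathrm{out}(S)\cup\mathrm{out}(S_0)$. The choice of $S_0$ and subadditivity give
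$$\mu_0(\mathrm{out}(S)\setminus\mathrm{out}(S_0))\le\mathsf{cost}(S)/s.$$
Thus $\mu(\mathrm{out}(S))\le2\,\mathsf{cost}(S)/s$. A union bound over the two samples finishes the proof. ∎

### 3.3 Sweeping a Lipschitz Function

The last step is an integrated version of Marx's rounding of fractional separators [18]. We prove it with the standard device of two shifted dyadic grids.

*Proof of Theorem 4.* Take $\mu$ from Lemma 7. By raising all prices slightly and passing to the limit, we may assume that they are positive. Assign to $v$ the interval
$$I_v=\big[f(v)-\ell[v],\ f(v)+\ell[v]\big].$$
Adjacent vertices have intersecting intervals.

For $i\in\{0,1\}$, let $\mathcal D_i$ consist of the intervals $2^j\big([n,n+1)+i(-1)^j/3\big)$ with $j,n\in\mathbb Z$. Within each family, an endpoint at scale $j+1$ is also an endpoint at scale $j$. So any two members of one family are nested or disjoint. At scale $j$, endpoints from different families are at distance at least $2^j/3$. Choosing $3|I_v|<2^j\le6|I_v|$, we can therefore enclose $I_v$ in a member $J_v$ of one family, with $|J_v|\le12\,\ell[v]$.

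Partition $V=V_0\cup V_1$ according to the family used. Let $\pi_i$ order $V_i$ by nonincreasing $|J_v|$. For $\theta\in\mathbb R$, put $S_\theta=\{v:\theta\in J_v\}$. If $v\in V_i$ and $u\in N_{\pi_i}(v)$, then $J_u\supseteq J_v$. Lemma 5(3) therefore gives $\mathsf{cost}(S_\theta\cap V_i)\le m_{\pi_i}(S_\theta)$. Consequently,
$$\int\mathsf{cost}(S_\theta)\,d\theta\le12\sum_{i}\sum_v m_{\pi_i}(v)\,\ell[v]=12\sum_i\sum_e\ell(e)\,m_{\pi_i}(e)\le24\|\ell\|.$$

If $\theta$ lies in the convex hull of $I_u\cup I_v$, then every path from $u$ to $v$ meets $S_\theta$. This hull has length at least $|f(u)-f(v)|+\ell[u]+\ell[v]$. By Lemma 7, its expected length is at most $(16/w)\cdot24\|\ell\|$. ∎

## 4 Short Trees Through Many Sets

In this section, we prove the metric statement that supplies the columns. It is a counterpart of the connected hitting set lemmas for expanders in [14, 17, 6]. We need it for arbitrary lengths and measures, so we give a full proof.

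Fix a finite pseudometric space. A probability measure $p$ on it is *$\sigma$-concentrated* if $p(|f-p(f)|)\le\sigma$ for every $1$-Lipschitz $f$. Let $A_1,\dots,A_n$ be subsets of the space, let $p_i$ be a probability measure supported on $A_i$, and let $p=\frac1n\sum_ip_i$.

For $S\subseteq[n]$, let $F_S(x)$ be the minimum length of a tree on points of the space that contains $x$ and meets $A_i$ for each $i\in S$. Each $F_S$ is $1$-Lipschitz, and $F_{S\cup S'}\le F_S+F_{S'}$.

**Theorem 8.** *If $p$ is $\sigma$-concentrated, then $p(F_{[n]})=O(\sigma n)$.*

For the rest of the section, assume that $p$ is $\sigma$-concentrated.

**Lemma 9.** *Any $1$-Lipschitz functions $f_1,\dots,f_k$ satisfy $p(\max_if_i)\le\max_ip(f_i)+\sigma\lceil\log_2k\rceil$.*

*Proof.* The positive part of $f_i-p(f_i)$ has mean at most $\sigma/2$, which settles $k=2$. A maximum of $1$-Lipschitz functions is $1$-Lipschitz, so we can iterate along a balanced binary tree. ∎

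### 4.1 Meeting a Constant Fraction of the Sets

Put $\mathrm{val}_x(S)=|S|-F_S(x)$. For $Q\subseteq[n]$ and an integer $m\ge1$, define
$$\Phi_{Q,m}(x)=\max_{S\subseteq Q,\ |S|\le m}\mathrm{val}_x(S),\qquad \lambda_m=\max_{Q\subseteq[n]}\Big(\frac{|Q|}{n}-\frac{p(\Phi_{Q,m})}{m}\Big).$$
Clearly $0\le\lambda_m\le1$. Also $\lambda_1=0$, because $\Phi_{Q,1}=1$ on $\bigcup_{i\in Q}A_i$.

To double $m$, we need two good trees at the same root that collect almost disjoint sets of indices. We find them by perturbing the rewards at random. Concentration forces different roots to respond to the perturbation in nearly the same way, an idea in the spirit of Aizenman and Wehr [2].

**Lemma 10.** *For every $m\ge1$, we have $\lambda_{2m}\le\lambda_m+2\varepsilon$, where $\varepsilon=\big(m/n+4\sigma^{3/4}m^{-1/4}\big)^{1/3}$.*

*Proof.* We may assume $\varepsilon\le1/2$. Fix $Q$. Let $\xi_1,\dots,\xi_n\in\{0,1\}$ be independent with mean $\varepsilon$, and define the $1$-Lipschitz function
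$$f_\xi(x)=\max_{S\subseteq Q,\ |S|\le m}\Big(\mathrm{val}_x(S)+\varepsilon\sum_{i\in S}\xi_i\Big).$$
Let $S_\xi(x)$ be a maximizer. Then $\mathrm{val}_x(S_\xi(x))\ge\Phi_{Q,m}(x)-\varepsilon m$.

Changing $\xi_i$ from $0$ to $1$ raises $f_\xi(x)$ by an amount $\varepsilon\Delta_i(x,\xi)$, where $\Delta_i\in[0,1]$ does not depend on $\xi_i$. Put $D_i(x)=\mathbb E_\xi\Delta_i(x,\xi)$. If $\xi_i=0$ and $i\in S_\xi(x)$, then $\Delta_i=1$. If $\xi_i=1$ and $i\notin S_\xi(x)$, then $\Delta_i=0$. Hence
$$\varepsilon D_i(x)\le\Pr_\xi[i\in S_\xi(x)]\le\varepsilon+D_i(x).\tag{1}$$

The first inequality gives $\sum_iD_i(x)\le m/\varepsilon$. So the set $Q'=\{i\in Q:p(D_i)\le\varepsilon\}$ has size at least $|Q|-m/\varepsilon^2$. Let $S'(x)$ attain $\Phi_{Q',m}(x)$, and draw $x\sim p$ independently of $\xi$. The second inequality in (1) gives
$$\mathbb E\,|S_\xi(x)\cap S'(x)|\le2\varepsilon m+\eta,\qquad\text{where}\quad\eta=\mathbb E_x\sum_{i\in S'(x)}\big(D_i(x)-p(D_i)\big).$$

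We now bound $\eta$. The function $g_\xi=f_\xi-\Phi_{Q,m}$ is $2$-Lipschitz and takes values in $[0,m]$. Set
$$Y=g_\xi(x)-p(g_\xi),\qquad\zeta=\sum_{i\in S'(x)}(\xi_i-\varepsilon).$$
Then $|Y|\le m$ and $\mathbb E|Y|\le2\sigma$. Since $S'(x)$ does not depend on $\xi$, we also have $\mathbb E\zeta^4\le m/4+3m^2/16\le m^2$. For every point $y$,
$$\mathbb E_\xi[(\xi_i-\varepsilon)g_\xi(y)]=\varepsilon^2(1-\varepsilon)D_i(y).$$
This identity and Hölder's inequality give
$$\varepsilon^2(1-\varepsilon)\,\eta=\mathbb E[Y\zeta]\le\big(\mathbb E|Y|^{4/3}\big)^{3/4}\big(\mathbb E\zeta^4\big)^{1/4}\le(2\sigma m^{1/3})^{3/4}m^{1/2}.$$
Therefore $\eta\le4(\sigma m)^{3/4}/\varepsilon^2$.

Finally, $\mathrm{val}_x(S\cup S')\ge\mathrm{val}_x(S)+\mathrm{val}_x(S')-|S\cap S'|$ for all $S,S'$. Thus
$$\begin{aligned}p(\Phi_{Q,2m})&\ge p(\Phi_{Q,m})+p(\Phi_{Q',m})-3\varepsilon m-\eta\\&\ge2m\Big(\frac{|Q|}n-\lambda_m\Big)-3\varepsilon m-\frac m{\varepsilon^2}\Big(\frac mn+4\sigma^{3/4}m^{-1/4}\Big)\\&=2m\Big(\frac{|Q|}n-\lambda_m-2\varepsilon\Big).\end{aligned}$$
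As $Q$ was arbitrary, the lemma follows. ∎

**Lemma 11.** *Let $\gamma=2^{-18}$. Some $S\subseteq[n]$ satisfies $|S|\ge\gamma n$ and $p(F_S)\le2^{32}\sigma n$.*

*Proof.* The case $\sigma=0$ follows by a limit, so we rescale the metric to make $\sigma=2^{-32}$. If $n<2^{15}$, let $M=1$. Otherwise, let $M$ be the largest power of two with $M\le2^{-15}n$. In both cases $M>2^{-16}n$. Summing Lemma 10 over the powers of two $m<M$ gives
$$\lambda_M\le2\sum_m\Big((m/n)^{1/3}+4^{1/3}\sigma^{1/4}m^{-1/12}\Big)\le8\cdot2^{-5}+60\cdot2^{-8}<\frac12.$$
Hence $p(\Phi_{[n],M})>2^{-17}n$. This function is a maximum of at most $2^n$ functions that are $1$-Lipschitz. By Lemma 9, one fixed set $S$ has
$$|S|-p(F_S)\ge2^{-17}n-\sigma n\ge\gamma n.$$
It follows that $|S|\ge\gamma n$ and $p(F_S)\le n=2^{32}\sigma n$. ∎

### 4.2 Meeting All the Sets

We repeat Lemma 11 on the indices that remain. Their average measure may be much less concentrated than $p$, so we bound the cost of all rounds together.

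*Proof of Theorem 8.* For $Q\subseteq[n]$, let
$$\tau(Q)=\max_f\sum_{i\in Q}p_i\big(|f-p(f)|\big),$$
where $f$ ranges over the $1$-Lipschitz functions. The function $\tau$ is subadditive. For nonempty $Q$, the average $p_Q$ of the measures $p_i$ with $i\in Q$ is $(2\tau(Q)/|Q|)$-concentrated. Also $|p_Q(f)-p(f)|\le\tau(Q)$ for $1$-Lipschitz $f$. Applying Lemma 11 to $p_Q$ gives a set $S\subseteq Q$ with
$$|S|\ge\gamma|Q|,\qquad p(F_S)=O(\tau(Q)).\tag{2}$$

Start with $R_0=[n]$. While $R_j\ne\emptyset$, choose $Q_j\subseteq R_j$ to minimize $\tau(Q_j)$ subject to $|Q_j|\ge|R_j|/2$. Take $S_j\subseteq Q_j$ as in (2), and put $R_{j+1}=R_j\setminus S_j$. Let $J$ be the last round, and set $S_j=\emptyset$ for $j>J$.

We have $|R_{j+1}|\le(1-\gamma/2)|R_j|$. With $L=2/\gamma$, the set $S_j\cup\dots\cup S_{j+L-1}$ thus contains at least half of $R_j$. It was a candidate for $Q_j$, so $\tau(Q_j)\le\tau(S_j)+\dots+\tau(S_{j+L-1})$. Therefore
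$$p(F_{[n]})\le\sum_jp(F_{S_j})=O\Big(\sum_j\tau(S_j)\Big).$$

Let $f_j$ attain $\tau(S_j)$, and put $g_j=|f_j-p(f_j)|$. This function is $1$-Lipschitz and has $p(g_j)\le\sigma$. Define $\Gamma_J=g_J$ and $\Gamma_j=\max(g_j,\Gamma_{j+1}-\sigma)$. Backward induction with Lemma 9 gives $p(\Gamma_j)\le2\sigma$. Since $g_j\le\Gamma_0+j\sigma$ and the sets $S_j$ partition $[n]$,
$$\sum_j\tau(S_j)\le n\,p(\Gamma_0)+\sigma\sum_jj|S_j|\le2\sigma n+\sigma\sum_{j=1}^{J}|R_j|\le(2+L)\sigma n.$$
This proves the theorem. ∎

## 5 Frames

In this section, we define the structure that supplies the rows and show that it yields an embedding. Here and in Section 7, $\mathcal H$ is connected, and we write
$$W=\mathsf{subw}(\mathcal H)/384,\qquad t=\sqrt W,\qquad\delta=1/24.$$
We assume $t\ge48^4$ and fix the measure $\mu$ of Theorem 4. Whenever $\|\ell\|=W$, the measure $\mu$ is $1$-concentrated for $d_\ell$, and $\sum_v\mu(v)\ell[v]\le1$.

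### 5.1 Anchored Measures

The rows may be far from the support of $\mu$. We therefore work with all measures that stay close to $\mu$ under every pricing.

**Definition 12 (Anchored Measure).** Let $\mathcal F$ be the set of functions $f:V\to\mathbb R_{\ge0}$ such that $\mu(f)\le1$ and $f$ is $\ell$-Lipschitz for some pricing with $\|\ell\|=W$. A measure $\nu$ on $V$ is *anchored* if $\nu(f)\le10$ for all $f\in\mathcal F$.

The set $\mathcal F$ is convex, since we can average the pricings along with the functions. Anchored measures remain anchored when we average them or decrease their weights.

**Lemma 13.** *Let $\nu$ be anchored. Then:*

1. *$\|\nu\|\le10$;*
2. *$(W/10)\,\nu$ is a fractional independent set;*
3. *if $\|\ell\|=W$ and $f$ is $\ell$-Lipschitz, then $\nu(|f-\mu(f)|)\le10$.*

*Proof.* For $\|\ell\|=W$, the constant function $1$, the function $v\mapsto\ell[v]$, and $|f-\mu(f)|$ all lie in $\mathcal F$. For (2), put the whole price on one hyperedge. ∎

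### 5.2 Rows and Columns

**Definition 14 (Frame).** A *frame* is a list of nonempty connected sets $U_1,\dots,U_n$ and measures $\nu_1,\dots,\nu_n$ such that:

1. each hyperedge meets $U_i$ for at most two indices $i$;
2. $\nu_i$ is supported on $N[U_i]$, and $t^{-3/2}\le\|\nu_i\|\le2/t$;
3. $\nu=\sum_i\nu_i$ is anchored.

The *mass* of the frame is $\|\nu\|$.

**Proposition 15.** *If there is a frame of mass at least $\delta$, then $\mathsf{emb}(\mathcal H)=\Omega(t)$.*

*Proof.* Greedily group the indices into *rows* of mass between $1/t$ and $3/t$, discarding a remainder of mass below $1/t$. The number $q$ of rows satisfies $t/144\le q\le10t$. Let $R_j$ be the union of the sets $U_i$ in row $j$, and put $A_j=N[R_j]$.

Let $\mathcal B$ consist of the connected sets that contain some $R_j$ and meet all of $A_1,\dots,A_q$. Any two members touch, since one contains some $R_j$ and the other meets $N[R_j]$. Fix a pricing with $\|\ell\|=W=t^2$. By Lemma 3, it suffices to find $B\in\mathcal B$ with $\ell[B]=O(t)$. All distances below refer to $d_\ell$.

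We first bound the length of a column. Let $p_j$ be the sum of the measures in row $j$, normalized to mass $1$. It is supported on $A_j$. The average $p$ of $p_1,\dots,p_q$ satisfies $p\le(t/q)\nu\le144\nu$. By Lemma 13(3), every $\ell$-Lipschitz $f$ has $p(|f-\mu(f)|)\le1440$. Thus $p$ is $2880$-concentrated, and $|p(f)-\mu(f)|\le1440$. Theorem 8, applied to $A_1,\dots,A_q$, now gives
$$\mu(F_{[q]})=O(t).$$

Next we bound the cost of connecting the pieces of a row. Let $g_i(z)=d_\ell(z,N[U_i])$, and define
$$\Gamma=\max\Big(0,\ \max_i\big(\mu(g_i)-g_i\big)\Big),\qquad L=\lceil\log_2(n+1)\rceil.$$
Lemma 9 gives $\mu(\Gamma)\le L$, so $\Gamma/L\in\mathcal F$. On $N[U_i]$ we have $\Gamma\ge\mu(g_i)$. Hence
$$t^{-3/2}\sum_i\mu(g_i)\le\sum_i\nu_i(\Gamma)\le10L.$$
Since $n\le10t^{3/2}$, we obtain $\sum_i\mu(g_i)=O(t^{3/2}\log t)=O(t^2)$.

Averaging over $\mu$, we find a vertex $z$ with
$$\ell[z]+F_{[q]}(z)+\frac1q\sum_ig_i(z)=O(t).$$
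The first frame condition gives $\sum_i\ell[U_i]\le2t^2$. So in some row, the quantities $g_i(z)+\ell[U_i]$ sum to $O(t)$. Let $B$ be the union of the following:

- the sets $U_i$ of that row;
- a shortest path from $z$ to $N[U_i]$ for each of them;
- a tree attaining $F_{[q]}(z)$, with its edges replaced by shortest paths of $G$.

Then $B\in\mathcal B$. The price of a path with at least one edge is at most its length, so $\ell[B]=O(t)$. ∎

## 6 Sets of Small Independence Number

In this section, we construct the second kind of embedding. The hypergraph is arbitrary here. We use the theorem of Duchet and Meyniel [8]: a graph with $n\ge1$ vertices and independence number $\alpha$ has a complete minor of order at least $n/(2\alpha-1)$.

**Lemma 16.** *Every nonempty $Z\subseteq V$ satisfies*
$$\rho^*(Z)\le(2\alpha(Z)-1)\cdot\min\{\mathsf{emb}(\mathcal H),\mathsf{adw}(\mathcal H)\}.$$

*Proof.* Take a fractional independent set $m$ with $m(Z)=\rho^*(Z)$, and a large integer $n$. Replace each $v\in Z$ by a clique of $\lfloor nm(v)\rfloor$ copies, and join all copies of adjacent vertices. The resulting graph has independence number at most $\alpha(Z)$. It therefore has a complete minor of order
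$$k\ge\frac{n\rho^*(Z)-|Z|}{2\alpha(Z)-1}.$$
Projecting the branch sets to $Z$ gives an embedding $\psi$ of the $k$-clique. A vertex $v$ lies in at most $nm(v)$ images, so $\mathsf{wed}(\psi)\le\mathsf{ed}(\psi)\le n$. Thus both $\mathsf{emb}$ and $\mathsf{adw}$ are at least $k/n$. Let $n\to\infty$. ∎

The *tree-independence number* [7] is the $\alpha$-width of $\mathcal H$. Applying Lemma 16 to the bags of an optimal decomposition gives the following.

**Theorem 17.** *If $\mathcal H$ has tree-independence number $a$, then*
$$\mathsf{fhw}(\mathcal H)\le(2a-1)\cdot\min\{\mathsf{emb}(\mathcal H),\mathsf{adw}(\mathcal H)\}.$$

Chordal hypergraphs have $a=1$. For them we recover the equality $\mathsf{emb}=\mathsf{adw}=\mathsf{subw}=\mathsf{fhw}$ of [9].

## 7 Finding a Frame

In this section, we return to the setting of Section 5 and show that one of the two constructions always applies.

**Proposition 18.** *If $\mathsf{emb}(\mathcal H)\le t/480$, then there is a frame of mass at least $\delta$.*

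We argue by contradiction. Until the proposition is proved, assume that $\mathsf{emb}(\mathcal H)\le t/480$ and that every frame has mass below $\delta$.

### 7.1 Anchored Measures Are Sparse

**Lemma 19.** *Under these assumptions, for every anchored probability measure $\nu$ there is a set $X$ with $\nu(X)\le2\delta$ such that*
$$\nu(N[v]\setminus X)<t^{-3/2}\qquad\text{for all }v\notin X.$$

*Proof.* Call an independent set $I$ *saturated* if the restriction of $\nu$ to $N[I]$ can be written as $\sum_{v\in I}\nu_v$, where $\nu_v$ is supported on $N[v]$ and $t^{-3/2}\le\|\nu_v\|\le1/t$. The empty set is saturated. Choose a maximal saturated set $I$. Its singletons form a frame, so $\nu(N[I])<\delta$.

Let $\nu'$ be the restriction of $\nu$ to $V\setminus N[I]$, and put
$$Z=\{v\notin N[I]:\nu'(N[v])\ge t^{-3/2}\}.$$
We claim that every nonempty independent set $J\subseteq Z$ has $\nu'(N[J])>|J|/t$.

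Suppose otherwise. Take a minimal counterexample $J$, and let $b=\nu'(N[J])/|J|\le1/t$. If $|J|=1$, then $b\ge t^{-3/2}$ by the definition of $Z$. If $|J|\ge2$, minimality gives
$$b>\frac{|J|-1}{|J|\,t}\ge\frac1{2t}\ge t^{-3/2}.$$
Minimality also gives $\nu'(N[J'])\ge b|J'|$ for every $J'\subseteq J$. By the fractional form of Hall's theorem, there are measures $\nu_v$ for $v\in J$, each of mass $b$ and supported on $N[v]$, whose sum is at most $\nu'$. Their total mass is $\nu'(N[J])$, so they exhaust $\nu'$ on $N[J]$. The set $I\cup J$ is independent, and we have just shown that it is saturated. This contradicts the choice of $I$ and proves the claim.

The claim implies $\alpha(Z)<t$. By Lemma 13(2) and Lemma 16,
$$\nu(Z)\le\frac{10}{W}\,\rho^*(Z)\le\frac{10}{t^2}\cdot2t\cdot\frac t{480}=\delta.$$
Take $X=N[I]\cup Z$. ∎

### 7.2 Induced Paths

Call a connected set *large* if its $\mu$-mass exceeds $1/2$. Any two large sets intersect.

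**Lemma 20.** *For every $f\in\mathcal F$, the set $\{f\le5\}$ contains a large set.*

*Proof.* Let $f$ be $\ell$-Lipschitz with $\|\ell\|=W$, and suppose that no component of $G[\{f\le5\}]$ is large. Give these components independent uniform signs. On each component let $g=\pm(5-f)$ according to its sign, and let $g=0$ elsewhere. Every outcome $g$ is $\ell$-Lipschitz.

With probability at least $1/2$, independent samples $u,v\sim\mu$ do not lie in a common component. For such a pair, the mean of $|g(u)-g(v)|$ over the signs is
$$\max(|g(u)|,|g(v)|)\ge5-\frac{f(u)+f(v)}2.$$
Hence $\mathbb E|g(u)-g(v)|\ge5/2-\mu(f)>1$. Some choice of signs then contradicts Theorem 4. ∎

Call an induced path $P$ *good* if $N[P]$ supports an anchored probability measure. The next proof combines Gyárfás's path argument [12] with minimax.

**Lemma 21.** *For every $f\in\mathcal F$, there is a good path on which $f\le10$.*

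*Proof.* By Lemma 20, $G[\{f\le10\}]$ has a large component $A$. We construct an induced path $P$ in $A$ such that $N[P]$ meets every large subset of $A$.

Put $C_0=A$, and choose any $v_1\in A$. Suppose that $v_1,\dots,v_i$ have been chosen and that $N[v_i]$ meets $C_{i-1}$. If $G[A\setminus N[\{v_1,\dots,v_i\}]]$ has no large component, stop. Otherwise call that component $C_i$, and note that $C_i\subsetneq C_{i-1}$. Choose $v_{i+1}\in C_{i-1}\setminus C_i$ with a neighbor in $C_i$. This vertex lies in $N[\{v_1,\dots,v_i\}]$, since it would otherwise belong to $C_i$. It lies outside $N[\{v_1,\dots,v_{i-1}\}]$, since it belongs to $C_{i-1}$. It differs from $v_i$, which has no neighbor in $C_i$. So it extends the induced path. The process stops because the sets $C_i$ shrink.

Now take any $f'\in\mathcal F$. Lemma 20, applied to $(f+f')/2$, gives a large set on which $f+f'\le10$. This set is contained in $A$, so it meets $N[P]$. Hence every $f'\in\mathcal F$ takes a value at most $10$ on $N[P]$. By Fact 2, $P$ is good. ∎

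### 7.3 Combining the Paths

If the measure on $N[P]$ is spread along $P$, we can cut $P$ into a frame. It may instead be collected by a few vertices with very large neighborhoods. In that case we take such vertices from many paths, and use Lemma 19 to keep them apart.

*Proof of Proposition 18.* For each good path $P$, fix an anchored probability measure $\nu^P$ on $N[P]$. Split it as $\sum_{v\in P}\nu^P_v$, with $\nu^P_v$ supported on $N[v]$. Then $a_P(v)=\|\nu^P_v\|$ defines a probability measure on $P$. By Lemma 21, each $f\in\mathcal F$ has $a_P(f)\le10$ for some good path $P$. Fact 2 therefore gives a distribution on good paths for which $\bar a=\mathbb E_P\,a_P$ is anchored.

Call $v\in P$ *light* if $a_P(v)\le1/t$. We distinguish two cases.

*Case 1: on some good path $P$, the light vertices have $a_P$-mass at least $1/3$.* Walk along $P$, and end a segment as soon as its light vertices have mass at least $1/t$. Give each completed segment the sum of the measures $\nu^P_v$ of its light vertices. This sum has mass between $1/t$ and $2/t$. A hyperedge contains at most two vertices of an induced path. So the completed segments form a frame of mass at least $1/3-1/t\ge\delta$, a contradiction.

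*Case 2: on every good path, the light vertices have mass below $1/3$.* The intervals $(bt^{-5/4},\,b/t]$ for $b\in\{t^{1/4},t^{1/2},t^{3/4},t\}$ cover $(1/t,1]$. For one of these four values of $b$, the sets
$$D(P)=\{v\in P:\ bt^{-5/4}<a_P(v)\le b/t\}$$
therefore satisfy $\mathbb E_P\,a_P(D(P))\ge1/6=4\delta$. Note that $|D(P)|\le t^{5/4}/b$.

Let $m=\lceil b\rceil\le2b$, and let $X$ be the set given by Lemma 19 for $\bar a$. We choose good paths $P_1,\dots,P_m$ and sets $D_i\subseteq D(P_i)\setminus X$ one at a time. Before step $i$, the set $Y=D_1\cup\dots\cup D_{i-1}$ avoids $X$ and has at most $2t^{5/4}$ vertices. Since $t\ge48^4$,
$$\bar a(X\cup N[Y])\le2\delta+2t^{5/4}\cdot t^{-3/2}\le3\delta.$$
By averaging, there is a good path $P_i$ for which
$$D_i=D(P_i)\setminus(X\cup N[Y])\qquad\text{satisfies}\qquad a_{P_i}(D_i)\ge\delta.$$

For each $i$ and each $v\in D_i$, take the singleton $\{v\}$ with the measure $\nu^{P_i}_v/m$. We check the three frame conditions.

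1. The sets $D_i$ are pairwise disjoint and nonadjacent, and each lies on an induced path. So a hyperedge contains at most two chosen vertices.
2. Each measure is supported on $N[v]$ and has mass between $t^{-5/4}/2\ge t^{-3/2}$ and $1/t$.
3. The sum of the measures is at most $\frac1m\sum_i\nu^{P_i}$, which is anchored.

This frame has mass at least $\delta$, again a contradiction. ∎

*Proof of Theorem 1.* Pass to a component of largest submodular width, and let $t=\sqrt{\mathsf{subw}/384}$. If $t<48^4$, then $\mathsf{emb}\ge1>t/48^4$. Otherwise, either $\mathsf{emb}>t/480$, or Propositions 18 and 15 give $\mathsf{emb}=\Omega(t)$. ∎

## 8 Tightness and Lower Bounds

In this section, we record two consequences. First, up to constant factors, the inequalities $c\sqrt{\mathsf{subw}}\le\mathsf{emb}\le\mathsf{subw}$ are the only constraints between the two quantities. The extreme examples are known [11, 4], and we include the short argument.

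**Proposition 22.** *For all reals $1\le a\le b\le a^2$, there is a graph with $\mathsf{emb}=\Theta(a)$ and $\mathsf{subw}=\Theta(b)$.*

*Proof.* In an embedding of the $k$-clique, each ordered pair of images meets a common hyperedge. Thus $k^2\le|E|\cdot\mathsf{wed}^2$, and $\mathsf{emb}\le\sqrt{|E|}$. A cubic expander on $\Theta(b)$ vertices therefore has $\mathsf{emb}=O(\sqrt b)$. Its treewidth is $\Theta(b)$, so the polymatroid $X\mapsto|X|/2$ shows that $\mathsf{subw}=\Theta(b)$. Take its disjoint union with a complete graph on $\Theta(a)$ vertices, which has $\mathsf{emb}=\mathsf{subw}=\Theta(a)$. ∎

Second, Theorem 1 applies to each individual query. The *Boolean Clique Conjecture* asserts that for no $k\ge3$ and $\epsilon>0$ can a combinatorial algorithm detect a $k$-clique in an $n$-vertex graph in time $O(n^{k-\epsilon})$. Under this conjecture, no combinatorial algorithm evaluates the self-join-free Boolean query with hypergraph $\mathcal H$ in time $O(|I|^{\mathsf{emb}(\mathcal H)-\epsilon})$ [9]. We obtain the following.

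**Corollary 23.** *Assume the Boolean Clique Conjecture. For every hypergraph $\mathcal H$ and every $\epsilon>0$, no combinatorial algorithm evaluates the self-join-free Boolean query with hypergraph $\mathcal H$ in time $O\big(|I|^{c\sqrt{\mathsf{subw}(\mathcal H)}-\epsilon}\big)$.*

Under this conjecture, the exponent of $\mathsf{PANDA}$ is thus at most a constant times the square of the best combinatorial exponent, uniformly over all such queries.

## 9 Related Work

**Clique Embeddings.** The clique embedding power, the semiring-oblivious reduction and the chordal theorem are due to Fan, Koutris and Zhao [9]. Bringmann and Gorbachev proved that $\mathsf{emb}=\mathsf{subw}$ for graphs with $\mathsf{subw}<2$ [3], and determined the largest gap for graphs up to polylogarithmic factors [4]. The closest work for unbounded arity is that of Lanzinger [15]. He builds clique embeddings from the highly connected cliques found by Marx [18], and uses them to prove W[1]-hardness. Separations among other widths below $\mathsf{subw}$ appear in [16].

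**Brambles.** On graphs, $\mathsf{emb}$ is within a factor of two of the fractional Hadwiger number of Fox and Seymour [10]. Grohe and Marx [11] constructed polynomial-size brambles whose order is the square root of the treewidth, up to polylogarithmic factors. Hatzel, Komosa, Pilipczuk and Sorge [13] achieved this order with congestion two. Such results control the load on vertices. Applied to the clique-graph of a hypergraph, they lose a factor equal to the size of the largest hyperedge.

**Connected Hitting Sets.** Krivelevich and Nenadov [14] found complete minors in expanders by constructing small connected sets that meet many large sets. Lemmas of this kind for vertex expanders underlie the recent proofs of the Alon–Seymour–Thomas separator conjecture by Lin [17] and by Conroy, Le and Spalding-Jamieson [6]. Theorem 8 belongs to this line of work, with concentration of Lipschitz functions as its hypothesis.

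## 10 Conclusion

We have shown that $\mathsf{subw}(\mathcal H)=O(\mathsf{emb}(\mathcal H)^2)$ for all hypergraphs, whatever their arity, and that this is optimal up to the constant.

Our constant is very large, so Theorem 1 says nothing new about small queries such as the boat queries of [9]. It would be interesting to find the supremum of $\mathsf{subw}/\mathsf{emb}^2$, and to decide whether graphs approach it. Another direction concerns embeddings of hypercliques, in which every $d$ images must meet a common hyperedge. The counting argument of Proposition 22 limits their power to $O(\mathsf{subw}^{1/d})$ on expanders. We do not know whether every hypergraph achieves this order for fixed $d\ge3$, since Lemma 16 provides only pairwise touching.
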